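# Ranks Without Probabilities: Order Across Prefixes Is Enough for Valid and Diverse Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models lose diversity because they put continuations in the wrong *order* and give their probabilities the wrong *shape*. For standard samplers, both errors are known to compound exponentially with length. We show that a decoder can do without shape altogether. Our decoder only asks which of two equally long prefixes has more valid continuations, and it verifies finished outputs. Suppose the answers are right whenever the two counts differ by more than a factor $\kappa$. Then, for length $d$ and vocabulary size $n$, a beam of expected size $O(\kappa d^2\ln n/\epsilon)$ returns every valid output with at least $1-\epsilon$ times its uniform probability. The answers need not be transitive. Given an arbitrary score, the same decoder is nearly as diverse as the largest set of valid outputs that the score ranks well, and it competes with every monotone recalibration of the score without learning one. We also determine how far comparisons must reach. If they are confined to prefixes that differ only in their last $w$ tokens, the optimal number of queries is $(2+w\ln n)^{\Theta(d/w)}$ up to polynomial factors, even with exact comparisons and a verifier for prefixes. Thus perfect order among next tokens leaves an exponential barrier, while approximate order across prefixes removes it.

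## 1 Introduction

Many uses of a language model call for a random valid answer, drawn from the whole range of valid answers. Banayeeanzade et al. [1] trace the failure of current models at this task to two defects. *Order miscalibration* places invalid tokens above valid ones. *Shape miscalibration* gives tokens probabilities that are not proportional to their numbers of valid continuations. They show that the first defeats top-token filtering and the second defeats temperature scaling, with losses exponential in the number of affected steps. They propose decoders with auxiliary validity signals as a direction for future work.

Shape looks like the harder defect to repair. Whether a continuation is valid can be checked, but the right probability for it depends on the size of an exponentially large set. The available guarantees for guided decoding [4, 5, 6] all assume numerical estimates of such quantities. This raises the question:

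> *Does a decoder need calibrated numbers to be both valid and diverse, or is the right order enough?*

We show that order is enough when it extends across prefixes. The method is a small change to beam search. The candidate of estimated rank $R$ survives with probability proportional to $1/R$, capped at one, and carries a weight that accounts for the discarded candidates. The weights supply the rank estimates for the next step. Under this rule, the costs of ordering errors add over positions and do not multiply.

The order we use is stronger than that of [1] in two ways: it reflects numbers of continuations, and it compares prefixes with different histories. We prove that neither strengthening suffices alone.

**Contributions.**

1. We introduce the *harmonic cutoff* and prove a lower bound on the probability of each valid output, for every valid set and every complete pairwise ranker (Theorem 4.2). In particular, approximate comparison of counts suffices for near-uniform sampling and approximate counting.
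2. For arbitrary scores, we show that the decoder nearly matches the diversity of every well-ranked set of valid outputs (Theorem 4.4). Its cost is linear in the ranking error, which is optimal (Theorem 5.1).
3. We find the cost of diversity for every comparison range, from one token to the whole prefix, up to a constant in the exponent and polynomial factors (Theorem 5.2). The lower bound holds for all decoders.

## 2 Related Work

**Diversity and decoding.** We adopt the definitions of [1], whose negative results concern cutoff rules and temperature. Papagiannis et al. [7] describe the optimal output distribution under an entropy constraint and reduce it to tempering under a numerical calibration condition. We study the information and computation needed to sample.

**Sampling with imperfect guidance.** Jerrum, Valiant and Vazirani [2] relate sampling to approximate counting, and Sinclair and Jerrum [3] show that counts accurate to a polynomial factor suffice. Rohatgi et al. [4] extend this method to process verifiers. Zhu and Lu [6] give upper and lower bounds in terms of Bellman error. Golowich et al. [5] analyze particle filters when the estimated and true prefix distributions have bounded $\chi^2$-divergence. An increasing transformation of the estimates can destroy each of these hypotheses. Ours are invariant under such transformations. Corollary 4.3 strengthens the reduction of [3], and Corollary 4.5 only requires that the $\chi^2$ condition of [5] hold after some unknown transformation.

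**Sampling by rank.** The closest algorithmic idea is Cohen's universal sample for monotone statistics [8], which keeps the $i$-th item of an explicit sorted list with probability $\min\{1,K/i\}$. We apply it repeatedly to an exponentially large tree, where the order is imperfect and the ranks must be estimated from the sample itself. Thinning and reweighting a beam appears in [9, 10]. Exact monotone orders underlie deterministic counting for knapsack [11], and nested sampling [12] and adaptive splitting [13] also select particles by rank. Lemma A.1 is a tournament version of an inequality used for feedback graphs [14]. Deriving a pointwise bound from a second moment is familiar from particle MCMC [15].

## 3 Preliminaries

Fix a prompt, a vocabulary $\mathcal V$ of size $n\ge2$, and a nonempty valid set $V\subseteq\mathcal V^d$. For $U\subseteq V$, let $N_U(u)$ count the elements of $U$ that begin with $u$, and write $N=N_V$. A *verifier* reports whether a complete output lies in $V$. A *prefix verifier* reports whether $N(u)>0$. Put
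$$b=d\ln n,\qquad h=2(b+1).$$

**Definition 3.1 (Validity and diversity [1]).** For an output distribution $q$,
$$\mathrm{Val}(q)=q(V),\qquad \mathrm{Div}(q)=e^{H(q(\cdot\mid V))}/|V|,$$
where $H$ is Shannon entropy.

**Definition 3.2 (Ranker).** A ranker assigns to each nonempty prefix $u$ a set $A(u)\ni u$ of prefixes of the same length, those it places at least as high as $u$. One query reveals whether $u'\in A(u)$. We write $\mathrm{rank}(u)=|A(u)|$.

1. **(Complete)** The ranker is complete if $u'\in A(u)$ or $u\in A(u')$ whenever $|u|=|u'|$.
2. **(Accurate)** It is $\kappa$-accurate if $u'\in A(u)$ implies $N(u')\ge N(u)/\kappa$, and *exact* if it is $1$-accurate.

A real score $f$ defines the complete ranker $A(u)=\{u':|u'|=|u|,\ f(u')\ge f(u)\}$. Examples are a process reward model and the language model's own prefix probability. A pairwise judge also defines a complete ranker, even if its preferences contain cycles.

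## 4 Shape Calibration Is Dispensable: Ranks across prefixes recover diversity

### 4.1 The harmonic cutoff

The decoder has one parameter, $K\ge1$. A *round* starts from the beam $B_0=\{\varnothing\}$ with weight $W(\varnothing)=1$, and performs the following steps for $t=1,\dots,d$.

1. **(Extend)** Each one-token extension $u$ of a prefix $u^-\in B_{t-1}$ becomes a candidate, with weight $\omega(u)=W(u^-)$.
2. **(Rank)** Let $R(u)$ be the total weight of the candidates in $A(u)$.
3. **(Thin)** Independently put each candidate in $B_t$ with probability
$$\alpha(u)=\min\{1,\ K\omega(u)/R(u)\},$$
and give each survivor the weight $W(u)=W(u^-)/\alpha(u)$.

The round then verifies $B_d$ and returns $y\in B_d\cap V$ with probability proportional to $W(y)$. If there is no such $y$, a fresh round begins. Validity is therefore $1$.

With equal weights and no ties, this rule keeps the top $K$ candidates, as beam search does, and keeps the $i$-th candidate with probability $K/i$ for $i>K$.

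### 4.2 Order errors add across positions

**Definition 4.1 (Order defect).** Let $A_s(u)$ consist of the prefixes in $A(u)$ that share their first $s$ tokens with $u$. For $y\in V$ and $0\le s<t\le d$, define
$$c_{s,t}(y)=\frac{|A_s(y_{\le t})|\;N(y_{\le t})}{N(y_{\le s})},\qquad D(y)=\max_{0\le s<d}\ \sum_{t=s+1}^d c_{s,t}(y).$$

If a prefix owns a fraction $x$ of the continuations of an ancestor, an exact ranker puts it among the top $1/x$ descendants of that ancestor. The quantity $c_{s,t}$ divides its actual rank by this bound.

**Theorem 4.2 (Order defects do not compound).** *For every valid set and every complete ranker, the harmonic cutoff satisfies:*

1. *$\mathbb E|B_t|\le Kh$ at every step of a round.*
2. *A round returns each $y\in V$ with probability at least*
$$\frac1{|V|}\Big(1-\frac{D(y)}K\Big).$$
3. *$\mathrm{Div}\ge1-4h\max_{y\in V}D(y)/K$.*

**Interpretation.** A thinned prefix of estimated rank $R$ stands in for $R/K$ prefixes. If it is ranked correctly, it owns at most about a fraction $1/R$ of the valid set. So it represents at most about $1/K$ of the total, whatever the shape of the counts. The difficulty is that an ancestor with a large weight inflates the rank estimates of its descendants. The terms $c_{s,t}$ with $s>0$ control this feedback. The proof is in Appendix A.

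**Corollary 4.3 (Comparing suffices for sampling and counting).** *For a complete $\kappa$-accurate ranker, $D(y)\le\kappa d$ for all $y\in V$. For $\epsilon\in(0,1)$, taking $K=\kappa d/\epsilon$ gives every valid output probability at least $(1-\epsilon)/|V|$, and taking $K=4\kappa dh/\epsilon$ gives $\mathrm{Div}\ge1-\epsilon$. For $K>\kappa d$, the total weight of $B_d\cap V$ in one round is an unbiased estimate of $|V|$ with relative variance at most $\kappa d/(K-\kappa d)$.*

Counts accurate to a factor $\kappa$ give a $\kappa^2$-accurate ranker, so this covers the setting of [3].

As an example, consider the task of generating digits with a bounded sum, which is used in [1]. Suppose the model gives digit $v$ probability proportional to $e^{-\lambda v}$ at every step. For every $\lambda>0$, ranking prefixes by model probability is exact. The corollary then applies at the same cost however sharp the model is.

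### 4.3 Arbitrary scores

A real score will misplace some valid outputs badly. We can still recover those that it handles well, and only global ranks matter. Call a nonempty set $U\subseteq V$ *$\kappa$-ranked* if
$$\mathrm{rank}(u)\,N_U(u)\le\kappa\,|U|\quad\text{for every nonempty prefix }u.$$

**Theorem 4.4 (Diversity matches the best well-ranked set).** *Let the ranker come from any score. Let $\kappa\ge1$, $\epsilon\in(0,1)$ and $K\ge32\kappa dh^2/\epsilon^2$. For every $\kappa$-ranked $U\subseteq V$, the harmonic cutoff uses at most two rounds in expectation and has*
$$\mathrm{Val}=1,\qquad \mathrm{Div}\ge(1-\epsilon)\,|U|/|V|.$$

**Interpretation.** The decoder does not know $U$, and the theorem translates directly into precision and recall. Assume invariant branching as in [1], so that the set $V_t$ of valid length-$t$ prefixes has $N(u)=|V|/|V_t|$ for all $u\in V_t$. At each length, take a score threshold such that at least a fraction $\beta$ of all prefixes passing it are valid. Let $U$ consist of the valid outputs that pass every threshold, and let $\rho=|U|/|V|>0$. Prefixes of $U$ have rank at most $|V_t|/\beta$, so $U$ is $1/(\beta\rho)$-ranked. Hence recall becomes diversity, while imperfect precision costs only a single factor $1/\beta$ in beam size.

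The method also applies to a target $\pi(y)\propto\mu(y)r(y)$, where $\mu$ is a language model with full support and $r\ge0$ is a reward on complete outputs. Use $\omega(u)=W(u^-)\mu(u)$, select the output proportionally to $W(y)\mu(y)r(y)$, and set $b=\ln(1/\min_y\mu(y))$.

**Corollary 4.5 (Competing with every recalibration).** *Suppose there are nondecreasing functions $\varphi_t\ge0$ such that $\hat\pi_t(u)\propto\mu(u)\varphi_t(f(u))$ satisfies $\chi^2(\pi_t\|\hat\pi_t)\le C$ for every $t$, where $\pi_t$ is the length-$t$ marginal of $\pi$. If $K\ge27(1+C)d^2h/\epsilon^3$, the harmonic cutoff with score $f$ samples within total variation distance $\epsilon$ of $\pi$.*

The functions $\varphi_t$ may depend on the prompt and are never estimated. Both results are proved in Appendix B.

## 5 Order Calibration Is Essential: Poor or short-range ranks defeat every decoder

A decoder is now any randomized adaptive algorithm. It may backtrack or look ahead, and only its queries are counted.

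### 5.1 The cost of poor ranks

Fix $V$, a score without ties, and a length $t$. Divide $\mathcal V^t$ into the classes with ranks in $(n^t/2^{j+1},\,n^t/2^j]$, for $j\ge0$. A *shuffle* is a permutation $\tau$ of $\mathcal V^t$ that preserves each class. It defines a new instance by moving everything below $u$, including validity and scores, to below $\tau(u)$. Scores of prefixes of length at most $t$ stay in place. The rank at length $t$ of each valid output changes by at most a factor of two.

**Theorem 5.1 (Poor ranks must be paid for).** *Consider a decoder that makes at most $Q$ queries to the numerical score and the verifier.*

1. *For any instance as above and $\kappa\ge4(Q+1)$, let $F$ be the set of $y\in V$ with $\mathrm{rank}(y_{\le t})N(y_{\le t})>\kappa|V|$. On some shuffle, the decoder outputs an element of the image of $F$ with probability at most*
$$\frac{4(Q+1)}{\kappa}\cdot\frac{|F|}{|V|}.$$
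2. *Let $\kappa\le n^d/2$ be a power of two. There is an instance in which $V$ itself is $(2\kappa+1)$-ranked and*
$$\mathrm{Val}\le\frac{Q+1}{\kappa\,(\lfloor d\log_2n\rfloor-\log_2\kappa)}.$$

**Interpretation.** The first part starts from any task and any score. It shows that outputs misranked by much more than the budget cannot be recovered reliably. The second shows that Theorem 4.4 needs its linear dependence on $\kappa$, and at least one factor of $b$. The proof is in Appendix C.

### 5.2 How far must comparisons reach?

A next-token distribution orders only the extensions of one prefix. To interpolate between this and a complete ranker, group the prefixes of each length by all but their last $w$ tokens. A *window-$w$ ranker* totally orders each group and makes no comparisons between groups.

Let $Q(n,d,w)$ be the least worst-case expected number of queries that guarantees $\mathrm{Val}\ge1/2$ and $\mathrm{Div}\ge1/2$, given an exact window-$w$ ranker and a prefix verifier.

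**Theorem 5.2 (The cost of short-range order).** *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $1\le w\le d/C$,*
$$\tfrac14(2+w\ln n)^{cd/w}\ \le\ Q(n,d,w)+1\ \le\ (nd)^C\,(2+w\ln n)^{Cd/w}.$$
*The upper bound holds for all $w\le d$. Moreover, for $w\le d/C$, a decoder that always has validity at least $1/2$ and makes at most $2^{cd/w}/4-1$ expected queries has $\mathrm{Div}\le2n^{-cd}$ on some instance.*

**Interpretation.** For $w=1$, the next tokens are sorted perfectly by their numbers of continuations. The prefix verifier also separates valid from invalid prefixes across all histories. Even with both signals, every subexponential decoder suffers exponential diversity collapse. The hard instances share one ranking, so a model whose probabilities decay geometrically along it, as in [1], adds no information.

The reason is that each window hides one scale, namely how many of its top prefixes matter. There are about $w\ln n$ choices for each scale, and the decoder must search the scales of all windows jointly. Comparisons across windows remove the need for this search. The proof is in Appendix D.

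## 6 Future Work

These results suggest a training target for diverse generation: a judge that compares unrelated prefixes by how many good completions they leave open. Such a judge needs no calibrated probabilities. Measuring the order defect of existing models on tasks with known valid sets is a natural first experiment. The optimal polynomial dependence on $d$ in Section 4, and the constant in the exponent of Theorem 5.2, remain open.

## A Analysis of Theorem 4.2

### A.1 Setup and notation

We analyze one round with candidate weights $\omega(u)=W(u^-)\mu(u)$, where $\mu$ is a distribution on $\mathcal V^d$ with $\min_y\mu(y)=e^{-b}$. The probability of a prefix means its marginal probability. Uniform $\mu$ gives the decoder of Section 4.1, since $\alpha$ is unchanged when all candidate weights are scaled together.

Set $W(u)=0$ outside the beam. Given the earlier steps, the weights at step $t$ are independent, and $W(u)$ has mean $W(u^-)$. Hence $\mathbb EW(u)=1$. Every nonzero $W(u)$ is at least $1$. A round has finitely many outcomes, so all moments are finite.

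For any distribution $\pi$ on $\mathcal V^d$ and any $y$ with $\pi(y)>0$, define
$$c_{s,t}(y)=\frac{\mu(A_s(y_{\le t}))}{\mu(y_{\le t})}\cdot\frac{\pi(y_{\le t})}{\pi(y_{\le s})},\qquad D_\pi(y)=\max_{s<d}\sum_{t>s}c_{s,t}(y).$$
This is Definition 4.1 when $\mu$ is uniform and $\pi$ is uniform on $V$.

### A.2 Beam size

**Lemma A.1 (Harmonic sum).** *For a complete ranker on a finite set with positive weights $\omega$ of total $T$,*
$$\sum_u\frac{\omega(u)}{\omega(A(u))}\le2\Big(1+\ln\frac{T}{\min_u\omega(u)}\Big).$$

*Proof.* For any nonempty subset $S$, completeness gives
$$\sum_{u\in S}\omega(u)\,\omega(A(u)\cap S)\ge\omega(S)^2/2.$$
So some $u\in S$ has $\omega(A(u))\ge\omega(S)/2$. List the elements $u_1,u_2,\dots$ in nondecreasing order of $\omega(A(u))$, and let $T_i$ be the weight of the first $i$. Applying the observation to those $i$ elements gives $\omega(A(u_i))\ge T_i/2$. Finally, $\omega(u_1)/T_1=1$, and $\omega(u_i)/T_i\le\ln(T_i/T_{i-1})$ for $i\ge2$. ∎

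### A.3 Additive decomposition of the second moment

**Lemma A.2.** *Let the ranker be arbitrary, and let $\pi(y)>0$. Put $Z=\sum_{y'}\pi(y')W(y')$ and $X(y)=\mathbb E[W(y)Z]$. There are numbers $x_0=1$ and $x_1,\dots,x_d\ge0$ with*
$$X(y)=\sum_{t=0}^dx_t,\qquad Kx_t\le\sum_{s<t}c_{s,t}(y)\,x_s\quad(1\le t\le d).\tag{1}$$
*If $D_\pi(y)<K$, then $X(y)\le(1-D_\pi(y)/K)^{-1}$. Also, any two final weights have nonnegative covariance.*

*Proof.* Put $\Delta(\varnothing)=1$ and $\Delta(u)=\mathbb EW(u)^2-\mathbb EW(u^-)^2$. The conditional variance of a candidate's weight is $W(u^-)^2(1/\alpha(u)-1)$, and $1/\alpha(u)-1\le R(u)/(K\omega(u))$. Hence
$$0\le\Delta(u)\le\frac{\mathbb E[W(u^-)R(u)]}{K\mu(u)}.\tag{2}$$

For distinct $u,u'$ of equal length, conditional independence gives $\mathbb E[W(u)W(u')]=\mathbb E[W(u^-)W(u'^-)]$. Iterating back to their longest common prefix gives
$$\mathbb E[W(u)W(u')]=\sum_{s=0}^{|u|}\Delta(u_{\le s})\,\mathbf 1\{u'_{\le s}=u_{\le s}\}.\tag{3}$$
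This also holds for $u=u'$. The right side is at least $1$, which proves the covariance claim.

For $|u|=t$, substitute $R(u)=\sum_{u'\in A(u)}\mu(u')W(u'^-)$ into (2), and apply (3) at length $t-1$:
$$K\Delta(u)\le\sum_{s=0}^{t-1}\Delta(u_{\le s})\frac{\mu(A_s(u))}{\mu(u)}.$$
Set $x_t=\Delta(y_{\le t})\pi(y_{\le t})$. Taking $u=y_{\le t}$ and multiplying by $\pi(y_{\le t})$ gives the inequality in (1). Averaging (3) with $u=y$ over $u'\sim\pi$ gives the identity. Summing the inequalities over $t$ gives $K(X(y)-1)\le D_\pi(y)X(y)$, and the bound follows. ∎

We record a consequence. Write $M_U=\sum_{y\in U}W(y)$. If $\pi$ is uniform on $U$ and $U'\subseteq U$, nonnegativity of the covariances gives
$$\mathrm{Var}(M_{U'})\le\sum_{y\in U'}\mathrm{Cov}(W(y),M_U)=|U|\sum_{y\in U'}(X(y)-1).\tag{4}$$

### A.4 From variance to diversity

**Lemma A.3.** *Let $(W(y))_{y\in V}$ be nonnegative random variables with mean $1$ whose nonzero values are at least $1/J$, where $J\ge1$. Suppose a nonempty $U\subseteq V$ has $\sigma^2:=\mathrm{Var}(M_U)/|U|^2\le1/2$. Then $\Pr(M_V>0)\ge1/2$. Conditionally on $M_V>0$, draw $Y\in V$ proportionally to $W$. Its law $q$ satisfies*
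$$\mathrm{Div}(q)\ge\frac{|U|}{|V|}\exp\big(-2(d\ln n+\ln J+2)\sigma^2\big).$$

*Proof.* Chebyshev's inequality gives $p_*:=\Pr(M_V>0)\ge1-\sigma^2\ge1/2$. Let $\mathbb E'$ denote expectation conditioned on $M_V>0$. Then
$$\mathbb E'[M_V\,q(Y)]=\sum_{y\in V}q(y)\,\mathbb E'W(y)=1/p_*.$$
By Jensen's inequality,
$$H(q)\ge\mathbb E'\ln M_V+\ln p_*\ge\mathbb E'\ln M_V-2\sigma^2.\tag{5}$$

Let $\ell=d\ln n+\ln J$ and $\psi(z)=(1-z)+(\ell+1)(1-z)^2$. We claim that $-\ln\max\{z,e^{-\ell}\}\le\psi(z)$ for all $z\ge0$.

- For $z\ge1$, use $-\ln z\le1/z-1=(1-z)+(1-z)^2/z$.
- For $e^{-\ell}\le z\le1$, the power series in $x=1-z$ gives $-\ln z-x\le x^2(1-\ln z)\le(\ell+1)x^2$.
- For $z<e^{-\ell}$, use that $\psi$ is decreasing on $[0,1]$.

Take $z=M_U/|U|$. When $M_V>0$, we have $M_V\ge1/J$, so $M_V/|U|\ge\max\{z,e^{-\ell}\}$. When $M_V=0$, we have $\psi(z)=\psi(0)>0$. Therefore
$$-\mathbb E'\ln(M_V/|U|)\le\mathbb E\psi(z)/p_*\le2(\ell+1)\sigma^2.$$
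Combining this with (5) proves the lemma. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.3

*Part 1.* The total candidate weight $T$ has mean $1$, and each candidate weighs at least $e^{-b}$. When $T>0$, Lemma A.1 bounds the conditional mean of $|B_t|$ by
$$2K(1+b+\ln T)\le2K(b+T).$$
The last bound also holds when $T=0$. Taking expectations gives $\mathbb E|B_t|\le Kh$.

The same estimate controls the number of comparisons. Markov's inequality gives $\Pr(\ln T>x)\le e^{-x}$, and $|B_t|$ is conditionally a sum of independent indicators. Thus $\mathbb E|B_t|^2=O(K^2h^2)$, and comparing all pairs of candidates takes $O(dn^2K^2h^2)$ expected queries per round.

*Part 2.* Let $\pi$ be the target, either uniform on $V$ or proportional to $\mu r$. A round returns $y$ with probability $\pi(y)\,\mathbb E[W(y)/Z]$, where $0/0=0$. By Cauchy–Schwarz,
$$1=(\mathbb EW(y))^2\le\mathbb E[W(y)Z]\;\mathbb E[W(y)/Z].$$
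Lemma A.2 now gives
$$\Pr(\text{the round returns }y)\ge\pi(y)\big(1-D_\pi(y)/K\big).\tag{6}$$
The inequality is trivial if $D_\pi(y)\ge K$. Restarting can only increase the probability of returning $y$.

*Part 3.* Let $D=\max_yD(y)$. We may assume $4hD<K$. Equation (4) with $U'=U=V$ gives $\sigma^2\le D/(K-D)\le2D/K\le1/2$. Lemma A.3 with $J=1$, together with $b+2\le h$, gives $\mathrm{Div}\ge e^{-4hD/K}\ge1-4hD/K$.

*Corollary 4.3.* For a $\kappa$-accurate ranker,
$$|A_s(y_{\le t})|\,N(y_{\le t})\le\kappa\sum_{u\in A_s(y_{\le t})}N(u)\le\kappa N(y_{\le s}).\tag{7}$$
So $c_{s,t}\le\kappa$ and $D(y)\le\kappa d$. The claims follow from parts 2 and 3 and from (4). ∎

## B Analysis of Theorem 4.4

For scores, global ranks control the ranks below every ancestor along most outputs.

**Lemma B.1 (Global ranks suffice).** *Let the ranker come from a score, and let $Y\sim\pi$ for any $\pi$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
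$$D_\pi(Y)\le\frac{dh}{\eta}\max_tc_{0,t}(Y).$$

*Proof.* Define a measure on $\mathcal V^t$ by $\nu_t(u)=\mu(u)/\mu(A(u))$. Its total mass is at most $h$ by Lemma A.1. For a shorter prefix $v$, let $\nu_t(v)$ be the mass of its length-$t$ extensions.

If $u'\in A(u)$, then $A(u')\subseteq A(u)$, so $\mu(u')\le\mu(A(u))\,\nu_t(u')$. Summing over $u'\in A_s(u)$ gives $\mu(A_s(u))\le\mu(A(u))\,\nu_t(u_{\le s})$. Hence
$$c_{s,t}(Y)\le c_{0,t}(Y)\,\frac{\nu_t(Y_{\le s})}{\pi(Y_{\le s})}.$$

Put $S_s=\sum_{t>s}\nu_t(Y_{\le s})/\pi(Y_{\le s})$. Then $D_\pi(Y)\le\max_tc_{0,t}(Y)\cdot\max_sS_s$. Moreover $S_0\le dh$, and
$$\mathbb E[S_{s+1}\mid Y_{\le s}=u]=\sum_{t>s+1}\ \sum_{v\in\mathcal V:\ \pi(uv)>0}\frac{\nu_t(uv)}{\pi(u)}\le S_s.$$
The maximal inequality for nonnegative supermartingales gives $\Pr(\max_sS_s>dh/\eta)\le\eta$. ∎

*Proof of Theorem 4.4.* Take $\mu$ uniform and $\pi$ uniform on $U$. Since $U$ is $\kappa$-ranked, $c_{0,t}\le\kappa$ on $U$. Put $D=2\kappa dh/\epsilon$. By Lemma B.1, the set $U'=\{y\in U:D_\pi(y)\le D\}$ has size at least $(1-\epsilon/2)|U|$.

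We have $K\ge16hD/\epsilon$, so (4) gives
$$\frac{\mathrm{Var}(M_{U'})}{|U'|^2}\le\frac{2D}{K-D}\le\frac{4D}K\le\frac{\epsilon}{4h}.$$
Apply Lemma A.3 to $U'$ with $J=1$. Each round succeeds with probability at least $1/2$, and
$$\mathrm{Div}\ge(1-\epsilon/2)\,e^{-\epsilon/2}\,\frac{|U|}{|V|}\ge(1-\epsilon)\frac{|U|}{|V|}.\qquad∎$$

*Proof of Corollary 4.5.* Since $\varphi_t$ is nondecreasing,
$$1\ge\hat\pi_t(A(u))\ge\mu(A(u))\,\hat\pi_t(u)/\mu(u).$$
Thus $c_{0,t}(y)\le\pi_t(y_{\le t})/\hat\pi_t(y_{\le t})$, whose mean under $\pi$ is at most $1+C$. By Markov's inequality and a union bound, $\max_tc_{0,t}\le3d(1+C)/\epsilon$ except with probability $\epsilon/3$. Lemma B.1 with $\eta=\epsilon/3$ then gives $D_\pi/K\le\epsilon/3$ except with probability $2\epsilon/3$. By (6), the output law $q$ satisfies
$$\sum_y(\pi(y)-q(y))_+\le\mathbb E_\pi\min\{1,D_\pi/K\}\le\epsilon.\qquad∎$$

## C Analysis of Theorem 5.1

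Count the output as one further query.

*Part 1.* Call $u\in\mathcal V^t$ *marked* if $\mathrm{rank}(u)N(u)>\kappa|V|$. A class with largest rank $\lfloor x\rfloor$, where $x=n^t/2^j$, has size $m=\lfloor x\rfloor-\lfloor x/2\rfloor\ge\lfloor x\rfloor/2$. Each marked prefix in it therefore has $N(u)>\kappa|V|/(2m)$. If the class contains $g\ge1$ marked prefixes, it follows that
$$g\le\frac{2m|F|}{\kappa|V|},\qquad m>\frac\kappa2\ge2(Q+1).$$

Choose the shuffle uniformly at random. Whenever the decoder first queries a string beginning with $u\in\mathcal V^t$, reveal $\tau^{-1}(u)$. The revealed values determine all answers. Given the past, a newly revealed value is uniform on the unused members of its class. It is marked with probability zero if $g=0$, and otherwise with probability at most
$$\frac{g}{m-Q}\le\frac{2g}{m}\le\frac{4|F|}{\kappa|V|}.$$
An output in the image of $F$ requires some revealed value to be marked. A union bound proves the claim on average over shuffles, and hence for some shuffle.

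*Part 2.* Rank prefixes lexicographically. For each $j$ with $\log_2\kappa\le j<\lfloor d\log_2n\rfloor$, divide the outputs with ranks in $(2^j,2^{j+1}]$ into $\kappa$ equal intervals. This gives $\kappa(\lfloor d\log_2n\rfloor-\log_2\kappa)$ disjoint sets.

Let $V$ be one of them, so $|V|=2^j/\kappa$. If $|u|=t$ and $N(u)>0$, then $(\mathrm{rank}(u)-1)n^{d-t}<2^{j+1}$ and $N(u)\le\min\{n^{d-t},|V|\}$. Hence
$$\mathrm{rank}(u)N(u)\le2^{j+1}+|V|=(2\kappa+1)|V|.$$

Now run the decoder, for at most $Q$ queries, against a verifier that rejects everything. Its queries and output meet at most $Q+1$ of the sets. On each of the other sets, the same coins produce the same run and no valid output. Averaging over the sets proves the bound. ∎

## D Analysis of Theorem 5.2

### D.1 Upper bound

Divide the positions into consecutive blocks of length at most $w$. For $jw<|u|\le(j+1)w$, restrict $A(u)$ to the prefixes that share their first $jw$ tokens with $u$. These prefixes lie in one window group, so they can be sorted. Run the harmonic cutoff with the restricted ranker and $K=w$.

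**Cost.** Condition on the beam at a block boundary. Below each survivor, the process within the next block is, after rescaling weights, a round of length at most $w$ with a complete ranker. By Theorem 4.2, each such survivor has at most $\Lambda=2w(1+w\ln n)$ expected descendants in the beam at each step of the block. Thus $\mathbb E|B_t|\le\Lambda^{\lceil d/w\rceil}$. Sorting costs $O(b)$ comparisons per candidate.

**Diversity.** The restricted ranker is exact, so (7) gives $c_{s,t}\le1$ for $\pi$ uniform on $V$. Lemma A.2 does not require completeness. Induction on the partial sums in (1) gives
$$X(y)\le(1+1/w)^d\le e^{d/w}.$$
By (4), the relative variance of $M_V$ is at most $e^{d/w}$.

Average the final weights of $J=\lceil64(b+d)e^{d/w}\rceil$ independent rounds. Select a valid output proportionally to the average, restarting if there is none. The relative variance is now at most $1/(64(b+d))$, and $b+\ln J+2\le9(b+d)$. Lemma A.3 gives $\mathrm{Div}\ge e^{-18/64}>1/2$, with at most two attempts in expectation.

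The expected number of queries is $O(Jndb\,\Lambda^{\lceil d/w\rceil})$. Since $e\Lambda\le(2+w\ln n)^5$ and $\lceil d/w\rceil\le2d/w$, this proves the upper bound.

### D.2 Hard instances

An exact ranker for a window restricts to an exact ranker for any smaller window. So we may replace $w$ by $\max\{w,400\}$, which changes only the constants. Assume $d\ge4w$ and put
$$L=\lfloor w\log_2n\rfloor\ge400,\qquad k=\lfloor d/(4w)\rfloor\ge d/(8w).$$

Let the tokens be $0,\dots,n-1$. An output consists of a *head* of length $2kw$ and a *tail* of length at least $2kw$. The head has $k$ blocks, each with $w$ free tokens followed by $w$ padding tokens. Let $i_j\ge1$ be the lexicographic position of the free string in block $j$. A head is *well formed* if all its padding is zero and every $i_j\le2^L$. A string is well formed if it is a prefix or an extension of such a head.

Write $\ell(i)=\lceil\log_2i\rceil$ and fix an integer $1\le a\le L$. For $z\in\{0,\dots,L\}^k$, define
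$$F_*(i)=2^{kL-\sum_j\ell(i_j)},$$
$$F_z(i)=\max\Big\{F_*(i),\ 2^{kL+ka-\sum_jz_j}\,\mathbf 1\{\ell(i_j)\le z_j\ \text{for all }j\}\Big\}.$$
These functions are nonincreasing in each coordinate. Their values are integers between $1$ and $2^{2kL}\le n^{2kw}$.

Let $V_*$ consist of each well-formed head $i$ followed by any of the lexicographically first $F_*(i)$ tails. Define $V_z$ in the same way from $F_z$. Then $V_*\subseteq V_z$. Since $\sum_{i\le2^L}2^{-\ell(i)}=1+L/2$, and exactly $2^{z_j}$ indices satisfy $\ell(i)\le z_j$,
$$|V_*|=2^{kL}(1+L/2)^k,\qquad|V_z|\ge2^{kL+ka}.\tag{8}$$

**Lemma D.1.** *One window-$w$ ranker is exact for $V_*$ and for every $V_z$.*

*Proof.* In each group, place the well-formed prefixes first, and otherwise order lexicographically. Prefixes that are not well formed have no valid continuation.

Let $u$ precede $u'$, with both well formed and in the same group. They differ only within $w$ consecutive positions, and their padding agrees. Their differences therefore lie within one free string or within the tail. In a valid output beginning with $u'$, replacing $u'$ by $u$ either lowers one coordinate $i_j$ or moves the tail earlier. Both operations preserve validity. Hence $N(u)\ge N(u')$. ∎

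### D.3 Lower bound

By Lemma D.1, only the prefix verifier can distinguish these instances. Call a string *revealing* for $z$ if it can be completed in $V_z$ but not in $V_*$.

A revealing string contains a complete well-formed head $i$ with $F_z(i)>F_*(i)$. This forces the integers $z_j-\ell(i_j)$ to be nonnegative with sum less than $ka$. For a fixed string, at most $\binom{ka+k}{k}\le(e(a+1))^k$ vectors $z$ qualify. For uniformly random $z$, the string is therefore revealing with probability at most
$$\theta=\Big(\frac{e(a+1)}{L+1}\Big)^k.$$

Suppose the decoder makes at most $Q$ expected queries on $V_*$, where $(Q+1)\theta\le1/4$. Run it on $V_*$ and draw $z$ independently. With probability at least $3/4$, neither its queries nor its output are revealing. In that case, the same coins give the same run on $V_z$, and the output is not in $V_z\setminus V_*$. So for some $z$, the decoder run on $V_z$ outputs an element of $V_z\setminus V_*$ with probability at most $1/4$.

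If its validity on $V_z$ is at least $1/2$, then at least half of its valid probability mass lies in $V_*$. Its entropy conditioned on validity is thus at most $\ln2+\frac12\ln|V_*|+\frac12\ln|V_z|$. By (8),
$$\mathrm{Div}\le2\big((1+L/2)\,2^{-a}\big)^{k/2}.\tag{9}$$

We use two choices of $a$, recalling that $L\ge400$.

**Constant diversity.** Take $a=\lfloor\sqrt L\rfloor$. Then $\theta\le L^{-k/4}$ and $(1+L/2)2^{-a}\le2^{-5}$, so the bound (9) is below $1/2$. Since $L^2\ge2+w\ln n$,
$$Q(n,d,w)+1\ge\tfrac14L^{k/4}\ge\tfrac14(2+w\ln n)^{d/(64w)}.$$

**Exponential collapse.** Take $a=\lfloor L/10\rfloor$. Then $\theta\le2^{-k}$ and $(1+L/2)2^{-a}\le2^{-L/20}$. Also $kL\ge(d\log_2n)/16$. Hence $Q+1\le2^k/4$ forces
$$\mathrm{Div}\le2\cdot2^{-kL/40}\le2n^{-d/640}.\qquad∎$$

## E Limitations

**The results are theoretical.** We have not measured the order defect of any language model or judge. The guarantees hold for arbitrary rankers and scores as stated, but they are efficient only when the ranking error is moderate.

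**Finished outputs are verified exactly.** With an imperfect verifier, the guarantees apply to the set that it accepts.

**The polynomial factors are not optimized.** The decoder ranks all $n$ extensions of each beam element, and its dependence on $d$ and $\epsilon$ in Corollary 4.5 is worse than that of a particle filter given calibrated values [5].

**The lower bounds concern families of instances.** They do not say that each particular task is hard. In part 1 of Theorem 5.1, a shuffle controls ranks at the chosen length only and may change the ranking error at shorter lengths.
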